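# A logarithmic limit on the ordering-independent convergence range of the parallel multisplitting TOR method

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real $n\times n$ matrix with nonzero diagonal entries, and let $\mu$ be the spectral radius of the absolute value of its Jacobi matrix. If $\mu<1$, the parallel multisplitting TOR method is known to converge for $0\le\alpha,\beta\le\omega$ and $0<\omega<2/(1+\mu)$, with all compatible splittings and in all orderings of the unknowns. We prove a converse for every individual matrix: if the method converges at a given $\omega$ for all these $\alpha,\beta$, splittings and orderings, then $\omega\le(1+o(1))\ln n/(1+\mu)$. We construct symmetric positive definite matrices which attain this bound asymptotically for the TOR method with one splitting, and within a factor $4+o(1)$ for arbitrary compatible multisplittings. For matrices with at most $\Delta$ nonzero off-diagonal entries in each row and column, we obtain $\omega\mu=O(1+\ln\Delta)$, independently of $n$.

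**Keywords:** Multisplitting; TOR method; H-matrix; Necessary condition for convergence; Hadamard matrix

**AMS classifications:** 65F10

## 1. Introduction

Consider a linear system

$$Ax=b,\tag{1}$$

where $A\in R^{n\times n}$, $n\ge2$, and $D=\operatorname{diag}(A)$ is nonsingular. Put

$$J=I-D^{-1}A,\qquad \mu=\mu(A)=\rho(|J|).$$

Then $A$ is an $H$-matrix exactly when $\mu<1$. The multisplitting methods of O'Leary and White [11] solve (1) by combining the results of several splittings with diagonal weights. Relaxed versions were analysed by Frommer and Mayer [7] and Wang [18]. Chang [5] treated the TOR version [9], in which the lower triangle of $A$ is divided into two parts with separate parameters $\alpha$ and $\beta$. He proved convergence for $H$-matrices and compatible splittings (see Section 2) when

$$0\le\alpha,\beta\le\omega,\qquad 0<\omega<\frac{2}{1+\mu},\tag{2}$$

and asked about extensions to other classes of matrices. Since $\mu$ is invariant under symmetric permutations, his conclusion holds in every ordering of the unknowns.

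Converses of three kinds are known for theorems of this type. Varga [16] and Neumaier and Varga [10] require convergence for all matrices whose entries have given moduli. Chazan and Miranker [6] fix the matrix and show that $\mu<1$ is necessary for chaotic relaxation, where the delays may change from step to step. Bai, Wang and Evans [2] give necessary and sufficient conditions for multi-parameter multisplitting methods when $A$ is an $L$-matrix. In each case cancellation between entries of opposite sign is absent, or can be removed by changing the matrix or the delays. These results leave open how much a stationary TOR iteration can gain from the signs of a fixed matrix.

In this paper we determine the largest possible gain asymptotically. The method is described in Section 2. In Section 3 we show that, for any matrix, convergence with all compatible splittings and in all orderings forces

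$$\omega\le\frac{(1+o(1))\ln n}{1+\mu}.\tag{3}$$

Thus no hypothesis on $A$ allows the numerator in (2) to be raised beyond $(1+o(1))\ln n$ while the conclusion holds in every ordering. We then construct positive definite matrices which attain (3) for one splitting, and attain it up to a factor $4+o(1)$ for any number of splittings. They also show that convergence of all these iterations for $0<\omega\le1$ does not bound $\mu$ by any constant. We know of no earlier bound of the form (3).

## 2. Parallel multisplitting TOR method

For $k=1,\dots,K$, let $A=D-L_k-F_k-U_k$, where $L_k,F_k$ are strictly lower triangular and $U_k$ is strictly upper triangular. We call the splitting *compatible* if it satisfies the hypothesis of [5],

$$\langle A\rangle=|D|-|L_k|-|F_k|-|U_k|,$$

where $\langle A\rangle=|D|-|D-A|$ is the comparison matrix. This says that each entry of $D-A$ below the diagonal is shared between $L_k$ and $F_k$ in proportions $\theta$ and $1-\theta$, where $\theta\in[0,1]$ may depend on the entry and on $k$.

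Let $E_k\ge0$ be diagonal matrices with $\sum_kE_k=I$. The iteration matrix of the method is

$$T_{\rm MTOR}(\omega,\alpha,\beta)=I-\omega\sum_{k=1}^KE_k(D-\alpha L_k-\beta F_k)^{-1}A .$$

For $K=1$ this is the TOR method, and if also $\alpha=\beta$ it is the AOR method. We shall use the equivalent form

$$T_{\rm MTOR}=I-\omega P(I-J),\qquad P=\sum_{k=1}^KE_k(I-X_k)^{-1},\qquad X_k=D^{-1}(\alpha L_k+\beta F_k).\tag{4}$$

**Definition 1.** The matrix $A$ is *MTOR-stable at* $\omega>0$ if $\rho(T_{\rm MTOR})<1$ for every permutation matrix $\Pi$, every compatible multisplitting of $\Pi A\Pi^T$, and all $0\le\alpha,\beta\le\omega$. It is *TOR-stable at* $\omega$ if this holds for $K=1$.

We write $\omega_{\rm MTOR}(A)$ and $\omega_{\rm TOR}(A)$ for the largest $\bar\omega\ge0$ such that the corresponding property holds at every $\omega\in(0,\bar\omega)$. For $\alpha=\beta=0$ the iteration matrix has trace $n(1-\omega)$. Hence

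$$\omega_{\rm MTOR}(A)\le\omega_{\rm TOR}(A)\le2 .\tag{5}$$

Chang's theorem states that $(1+\mu)\,\omega_{\rm MTOR}(A)\ge2$ for every $H$-matrix.

Fix $\omega$ and put $B=\omega J$. We call a matrix $X$ a *selection* if $X_{ij}=\theta_{ij}B_{ij}$ with $0\le\theta_{ij}\le1$, and there is a linear order $\prec$ of the indices such that $X_{ij}=0$ unless $j\prec i$. Number the unknowns according to $\prec$ and take $K=1$, $L_1=\omega^{-1}DX$, $\alpha=\omega$, $\beta=0$. We see that TOR-stability at $\omega$ implies

$$\rho(T(X))<1\quad\text{for every selection }X,\qquad T(X)=I-(I-X)^{-1}(\omega I-B).\tag{6}$$

## 3. Convergence

We begin with some notation and six lemmas.

Absolute values and inequalities are taken entrywise. For index sets $S,W$, the corresponding submatrix of $M$ is $M_{SW}$. We use the identity $\rho(M)=\limsup_m|\operatorname{tr}M^m|^{1/m}$ and the following facts about a matrix $M\ge0$ (see [4]). It has a nonnegative eigenvector for $\rho(M)$. Its powers satisfy $(M^d)_{ii}\le\rho(M)^d$. If all principal minors of $I-M$ are positive, then $\rho(M)<1$.

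From now on $b$ denotes an index. A *cycle at* $b$ is a sequence $c=(b,v_1,\dots,v_{k-1})$ of $k\ge2$ distinct indices. Its length is $|c|=k$, and its weight is

$$w(c)=|B_{bv_1}B_{v_1v_2}\cdots B_{v_{k-1}b}|.$$

It is *descending* for an order $\prec$ if $v_1\succ\dots\succ v_{k-1}$; the position of $b$ plays no role. Given an order, $M^\downarrow$ is obtained from $M$ by keeping the entries $M_{ij}$ with $j\prec i$ and replacing the others by zero.

Let $\Delta\ge1$ be an integer which bounds the number of nonzero off-diagonal entries in each row and each column of $A$. Put

$$\nu=\min\{n,\Delta^2\},\qquad \kappa=e\sqrt{\nu(1+2\ln\nu)} .$$

*In Lemmas 1–6 we assume (6).* The aim is to bound $\rho(|B|)=\omega\mu$ through the weights of cycles. Lemma 3 will control the short cycles and Lemma 6 the long ones. Both rest on the first lemma, which uses the argument of the Schwarz lemma for the spectral radius [8].

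**Lemma 1.** *Let $S,W$ be a partition of the indices into nonempty sets, and let $X$ be a selection whose columns in $S$ vanish. Then*

$$\rho\big(X_{SW}(I-X_{WW})^{-1}B_{WS}\big)\le4 .$$

**Proof.** Denote this product by $M$. For $0\le t\le1$, let $X_t$ be the selection obtained by multiplying the rows of $X$ in $S$ by $t$. In block form with respect to $S,W$, put

$$E=\begin{bmatrix}I\\0\end{bmatrix},\qquad Q=\begin{bmatrix}0&X_{SW}(I-X_{WW})^{-1}\end{bmatrix}.$$

Then $(I-X_t)^{-1}=(I-X_0)^{-1}+tEQ$, so $T(X_t)=T(X_0)-tEQ(\omega I-B)$. For $|\zeta|<1$ it follows that

$$\det(I-\zeta T(X_t))=\det(I-\zeta T(X_0))\,\det(I+tH(\zeta)),$$

where

$$H(\zeta)=\zeta Q(\omega I-B)(I-\zeta T(X_0))^{-1}E .$$

By (6) the left side is nonzero for all $t\in[0,1]$. Therefore $H(\zeta)$ has no eigenvalue in $(-\infty,-1]$. Also $H(0)=0$, and $H'(0)=-M$ because $QE=0$.

The Koebe function $4u/(1-u)^2$ maps the unit disc conformally onto the complement of $(-\infty,-1]$. Let $\psi$ be its inverse. Then $G(\zeta)=\psi(H(\zeta))/\zeta$ is holomorphic in the unit disc, $G(0)=-M/4$, and

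$$|\operatorname{tr}G(\zeta)^m|\le n|\zeta|^{-m},\qquad m=1,2,\dots$$

The maximum principle on circles with radii tending to $1$ gives $|\operatorname{tr}G(0)^m|\le n$. Thus $\rho(G(0))\le1$. $\square$

**Lemma 2.** *For every index $b$ and every order, the descending cycles at $b$ satisfy*

$$\sum_c4^{-|c|}w(c)\le1 .$$

**Proof.** Let $S=\{b\}$ and let $W$ be its complement. We construct $X_{WW}$ and $y=(I-X_{WW})^{-1}B_{Wb}$ row by row, in increasing order, from

$$y_i=B_{ib}+\sum_{j\in W,\ j\prec i}\theta_{ij}B_{ij}y_j .$$

Let $p$ be the sum of the positive numbers among these $B_{ij}y_j$, and $-q$ the sum of the negative ones. We can make $y_i$ equal to either $B_{ib}+p$ or $B_{ib}-q$. Choosing the one of larger modulus gives

$$|y_i|\ge\max\Big\{|B_{ib}|,\frac{p+q}2\Big\}\ge\frac12|B_{ib}|+\frac14\sum_{j\in W,\ j\prec i}|B_{ij}||y_j| .$$

With $M=|B_{WW}|$, we get $|y|\ge\frac12\sum_{j\ge0}4^{-j}(M^\downarrow)^j|B_{Wb}|$.

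In the same way, choose row $b$ of $X$ so that $|X_{bW}y|\ge\frac12|B_{bW}||y|$. Let column $b$ be zero. Then $X$ is a selection, with $b$ placed last, and Lemma 1 yields

$$4\ge\frac14\sum_{j\ge0}4^{-j}|B_{bW}|(M^\downarrow)^j|B_{Wb}|=4\sum_c4^{-|c|}w(c).\qquad\square$$

**Lemma 3.** *Let $b\notin W$ and $\rho(|B_{WW}|)<R$. Then the cycles at $b$ contained in $W\cup\{b\}$ satisfy*

$$\sum_c(R+8)^{-|c|}w(c)\le\frac{64}{(R+8)^2}.$$

**Proof.** Put $M=|B_{WW}|$ and

$$g=(RI-M)^{-1}\mathbf 1,\qquad f=M|B_{Wb}|,\qquad h=((R+8)I-M)^{-1}f,$$

where $\mathbf 1$ is the vector of ones. Then $g>0$, $Mg\le Rg$ and $h\ge0$. Choose an order such that, for $i,j\in W$, we have $j\prec i$ whenever $h_j/g_j>h_i/g_i$. Then

$$((M-M^\downarrow)h)_i\le\frac{h_i}{g_i}(Mg)_i\le Rh_i .$$

Since $(R+8)h=f+Mh$, we obtain $8h\le f+M^\downarrow h$. As $M^\downarrow$ is nonnegative and nilpotent, $h\le\sum_{l\ge1}8^{-l}(M^\downarrow)^{l-1}f$. Hence

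$$|B_{bW}|h\le\sum_{l\ge1}8^{-l}\sum_{v_1\succ\dots\succ v_l}\ \sum_{u}|B_{bv_1}B_{v_1v_2}\cdots B_{v_lu}B_{ub}|,\tag{7}$$

where $v_1,\dots,v_l,u\in W$. We divide the terms into two groups.

(1) Suppose $u\notin\{v_1,\dots,v_l\}$, so that $c=(b,v_1,\dots,v_l,u)$ is a cycle. Mark each index independently with probability $\frac12$. Form a new order by placing the marked indices before the unmarked ones, keeping the old order within each class. If $u$ is marked and $v_1,\dots,v_l$ are not, then $c$ is descending for the new order. Taking expectations in Lemma 2 gives $\sum2^{-l-1}4^{-l-2}w(c)\le1$. These terms therefore contribute at most $32$ to (7).

(2) Suppose $u=v_i$. We may assume $i<l$, since $B$ has zero diagonal. The product in (7) equals $w(c')w(c'')$, where $c'=(b,v_1,\dots,v_i)$ is a descending cycle at $b$ and $c''=(v_i,\dots,v_l)$ is a descending cycle at $v_i$. Moreover $8^{-l}\le16\cdot4^{-|c'|}4^{-|c''|}$. Applying Lemma 2 first to $c''$ and then to $c'$, we find that these terms contribute at most $16$.

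Thus

$$\sum_{k\ge3}(R+8)^{2-k}|B_{bW}|M^{k-2}|B_{Wb}|=|B_{bW}|h\le48 .$$

The left side includes the term $(R+8)^{2-|c|}w(c)$ for every cycle under consideration with $|c|\ge3$. The cycles of length $2$ are descending, so their total weight is at most $16$ by Lemma 2. $\square$

The next lemma is a variant, for the maximum norm, of Ball's complex plank theorem [3]. The idea of maximizing the product of the linear forms and restricting it to a complex line is taken from [3, 12].

**Lemma 4.** *Let $V$ be a submatrix of $B$ and let $\xi\ge0$. There is a complex vector $x$ such that*

$$|x|\le\xi,\qquad |Vx|\ge\kappa^{-1}|V|\xi .$$

**Proof.** We use only the size and sparsity of $V$. We may therefore replace $V$ by $V\operatorname{diag}(\xi)$ and assume $\xi=\mathbf 1$. Delete the zero rows. If none remain, there is nothing to prove.

Let $q\ge2$ and $\Phi(x)=\|x\|_q^2$. For $\phi(t)=\|x+ty\|_q^q$, $t$ real, Hölder's inequality gives $\phi''\le q(q-1)\phi^{1-2/q}\|y\|_q^2$. Hence $(\phi^{2/q})''\le2(q-1)\|y\|_q^2$, and so

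$$\Phi(x+y)\le\Phi(x)+\Phi'(x)y+(q-1)\|y\|_q^2,\tag{8}$$

where $\Phi'(x)$ is the real-linear derivative.

Put $p(x)=\prod_a(Vx)_a$, and let $x$ maximize $|p(x)|e^{-\Phi(x)}$ over all complex vectors. Then $p(x)\ne0$. Fix a row $a$ with $s$ nonzero entries, and put $v_j=s^{-1/q}\operatorname{sign}V_{aj}$, so that $\|v\|_q=1$. There is a complex number $\gamma$ with $\Phi'(x)(\zeta v)=\operatorname{Re}(\gamma\zeta)$ for all $\zeta$. By maximality and (8), the entire function

$$g(\zeta)=e^{-\gamma\zeta}p(x+\zeta v)/p(x)$$

satisfies $g(0)=1$ and $|g(\zeta)|\le e^{(q-1)|\zeta|^2}$. Jensen's formula on the circle of radius $(2(q-1))^{-1/2}$ shows that every zero of $g$ has modulus at least $(2e(q-1))^{-1/2}$. One zero is $-(Vx)_a/(Vv)_a$. Therefore

$$|(Vx)_a|\ge\frac{\sum_j|V_{aj}|}{s^{1/q}\sqrt{2e(q-1)}} .\tag{9}$$

It remains to estimate $\|x\|_\infty$.

(1) If $\nu=n$, take $q=2+2\ln n$, so that $s^{1/q}\le\sqrt e$. Differentiating $|p(tx)|e^{-\Phi(tx)}$ at $t=1$ gives $2\Phi(x)=\deg p\le n$. Thus $\|x\|_\infty\le\sqrt{n/2}$, and by (9) the vector $x/\|x\|_\infty$ has the required properties.

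(2) If $\nu=\Delta^2$, take $q=2$. The degree of $p$ in the variable $x_j$ is at most $\Delta$. Fix the other variables and suppose $x_j\neq0$. For $0<t<1$, the maximum of $|p|$ on the circle of radius $t|x_j|$ is at least $t^\Delta|p(x)|$, by the maximum principle for the exterior of that circle. Maximality of $x$ gives $t^\Delta e^{-t^2|x_j|^2}\le e^{-|x_j|^2}$. Letting $t\to1$, we get $|x_j|^2\le\Delta/2$. Since $s\le\Delta$, (9) proves the assertion for $x/\|x\|_\infty$ with the constant $\sqrt e\,\Delta\le\kappa$. $\square$

We next compare a Perron root with spectral radii maximized over complex diagonal factors. Such comparisons go back to Rump [14], and plank theorems are applied to his spectral radii in [19]. The polynomial estimate in the proof is of the type proved by Visser [17].

**Lemma 5.** *Let $S,Z,Y$ be a partition of the indices into nonempty sets, let $\prec$ be an order of $Z$, and let $s_1,\dots,s_n\in\{1,-1\}$. Put $N_{ij}=\max\{s_is_jB_{ij},0\}$ and*

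$$G=N_{SZ}(I-N_{ZZ}^\downarrow)^{-1}N_{ZY}.$$

*Then $\rho(G|B_{YS}|)\le64\kappa$.*

**Proof.** Let $\Sigma=\operatorname{diag}(s_i)$ and $\tilde N=\Sigma N\Sigma$. Each entry of $\tilde N$ is zero or equals the corresponding entry of $B$. Let $\Gamma_1,\Gamma_2$ be diagonal matrices, indexed by $S$ and $Y$, with entries in $[0,1]$. Define $X$ by

$$X_{SZ}=\Gamma_1\tilde N_{SZ},\qquad X_{ZZ}=\tilde N_{ZZ}^\downarrow,\qquad X_{ZY}=\tilde N_{ZY}\Gamma_2,$$

all other blocks being zero. This is a selection, with $Y$ placed first and $S$ last. Lemma 1 gives

$$\rho\big(\Gamma_1M_0+\Gamma_1\Sigma_{SS}G\Sigma_{YY}\Gamma_2B_{YS}\big)\le4,\tag{10}$$

where $M_0=\tilde N_{SZ}(I-\tilde N_{ZZ}^\downarrow)^{-1}B_{ZS}$ does not depend on $\Gamma_1,\Gamma_2$.

The trace of the $m$-th power of the matrix in (10) is a polynomial $f(\gamma)$, of degree at most $2m$, in the diagonal entries $\gamma_j$ of $\Gamma_1,\Gamma_2$. It satisfies $|f|\le n4^m$ when all $\gamma_j\in[0,1]$. Its homogeneous part of degree $2m$ is

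$$f_{2m}(\gamma)=\operatorname{tr}\big(\Gamma_1\Sigma_{SS}G\Sigma_{YY}\Gamma_2B_{YS}\big)^m .$$

Given complex numbers $u_j$ with $|u_j|\le1$, substitute $\gamma_j=\frac12+\frac14(\zeta u_j+\zeta^{-1}\bar u_j)$. These values lie in $[0,1]$ when $|\zeta|=1$. The coefficient of $\zeta^{2m}$ in the resulting Laurent polynomial is $4^{-2m}f_{2m}(u)$. Hence $|f_{2m}(u)|\le n64^m$. Let $m\to\infty$ and absorb the signs into the diagonal factors. We obtain

$$\rho(\Gamma_1G\Gamma_2B_{YS})\le64\tag{11}$$

for all complex diagonal $\Gamma_1,\Gamma_2$ with entries of modulus at most $1$.

Suppose $\lambda=\rho(G|B_{YS}|)>0$, and let $\xi\ge0$ be a corresponding eigenvector. Take $x$ from Lemma 4 with $V=B_{YS}$. Choose $\Gamma_2$ with entries of modulus $1$ so that $\Gamma_2Vx=|Vx|$. Since $G\ge0$,

$$G\Gamma_2Vx=G|Vx|\ge\frac\lambda\kappa\,\xi\ge\frac\lambda\kappa|x| .$$

In particular $x\ne0$, and there is a diagonal $\Gamma_1$ with entries of modulus at most $1$ such that $\Gamma_1G\Gamma_2Vx=(\lambda/\kappa)x$. Now (11) gives $\lambda\le64\kappa$. $\square$

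We apply Lemma 5 to a random partition, in the manner of colour-coding [1].

**Lemma 6.** *Let $1/\delta$ be a positive integer. There is a number $\ell_0$, depending only on $\delta$, with the following property. If $\ell\ge\max\{\ell_0,\ln(64\kappa)\}$ is an integer and $k\ge\ell/\delta$, then the cycles of length $k$ at any index $b$ have total weight at most $((2+3\delta)\ell)^k$.*

**Proof.** Take $\ell_0\ge4$. Put $d=\lfloor k/\ell\rfloor\ge1/\delta$. Then $\ell\le k/d\le(1+\delta)\ell$, so we can write

$$k=m_1+\dots+m_d,\qquad \ell\le m_i\le(1+\delta)\ell+1,$$

with integers $m_i$. Cut each cycle of length $k$ at $b$ into consecutive segments of $m_1,\dots,m_d$ indices, starting at $b$.

Assign each index independently to $S$, $Y$ or $Z$, with probabilities $1/\ell$, $1/\ell$ and $1-2/\ell$. Independently, choose a uniformly random order and uniformly random signs $s_i$. Call a segment *good* if

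- its first index is in $S$ and its last index is in $Y$;
- its other indices are in $Z$ and appear in descending order;
- $s_is_jB_{ij}>0$ for every pair $i,j$ of consecutive indices in it.

In a cycle of nonzero weight, a segment of $m$ indices is good with probability

$$p_m=\frac{(1-2/\ell)^{m-2}}{\ell^2\,(m-2)!\,2^{m-1}} .$$

These events are independent for the segments of one cycle, because the segments are disjoint.

If all segments of $c$ are good, then $w(c)$ is one of the nonnegative terms in the expansion of $((G|B_{YS}|)^d)_{bb}$, and different cycles give different terms. By Lemma 5, the total weight of such cycles is at most $(64\kappa)^d\le e^k$ for every outcome. Taking expectations,

$$\sum_{|c|=k}w(c)\le\prod_{i=1}^d\frac{e^{m_i}}{p_{m_i}} .$$

For $m=m_i$ we have $(1-2/\ell)^{m-2}\ge(1-2/\ell)^{2\ell}\ge2^{-8}$ and $(m-2)!\le e(m/e)^m$. Hence $e^m/p_m\le400\,\ell^2(2m)^m$, and

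$$(e^m/p_m)^{1/m}\le(400\,\ell^2)^{1/\ell}\big((2+2\delta)\ell+2\big).$$

The right side is at most $(2+3\delta)\ell$ if $\ell_0$ is large enough. $\square$

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $A$ be a real $n\times n$ matrix with nonzero diagonal entries and at most $\Delta\ge1$ nonzero off-diagonal entries in each row and column. If $A$ is TOR-stable at $\omega$, and in particular if it is MTOR-stable at $\omega$, then*

$$\omega\,\mu(A)\le(1+\varepsilon)\ln\min\{n,\Delta^2\}+C_\varepsilon .\tag{12}$$

*More precisely, if (12) fails, then some compatible splitting of some symmetric permutation of $A$ gives a TOR iteration matrix with $\alpha=\omega$, $\beta=0$ and spectral radius at least $1$.*

**Proof.** It suffices to derive (12) from (6). Choose $\delta\le\varepsilon/3$ with $1/\delta$ a positive integer, and put

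$$\ell=\max\{\ell_1,\lceil\ln(64\kappa)\rceil\},\qquad R=(2+4\delta)\ell .$$

Here $\ell_1\ge\max\{\ell_0,2/\delta\}$ is an integer depending only on $\delta$, to be fixed below. For an index set $S$, let $d(S)=\det(I-|B_{SS}|/R)$, with $d(\emptyset)=1$. We show by induction on $|S|$ that

$$d(S)\ge\frac R{R+1}\,d(S\setminus\{b\})>0\qquad\text{for all }b\in S.\tag{13}$$

This is Dobrushin's induction for partition functions (see [15]), applied to cycles.

For $|S|=1$ we have $d(S)=1$. Let $|S|>1$, assume (13) for smaller sets, and put $W=S\setminus\{b\}$. All principal minors of $I-|B_{WW}|/R$ are positive, so $\rho(|B_{WW}|)<R$. Grouping the permutations in the determinant by the cycle containing $b$ gives

$$d(S)=d(W)-\sum_cR^{-|c|}w(c)\,d(S\setminus c),$$

where $c$ runs over the cycles at $b$ contained in $S$. By induction, $d(S\setminus c)\le(1+1/R)^{|c|-1}d(W)$. Since $(1+1/R)/R\le1/(R-1)$,

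$$\frac{d(S)}{d(W)}\ge1-\sum_c(R-1)^{-|c|}w(c).\tag{14}$$

(1) Consider the cycles with $|c|<\ell/\delta$. By Lemma 3, their contribution to the sum in (14) is at most

$$\Big(\frac{R+8}{R-1}\Big)^{R/\delta}\frac{64}{(R+8)^2}\le\frac{64\,e^{18/\delta}}{R^2}.$$

(2) Consider the cycles with $|c|\ge\ell/\delta$. Since $\ell\ge2/\delta$, we have $R-1\ge(2+\frac72\delta)\ell$. By Lemma 6, their contribution is at most

$$\frac{r^{\ell}}{1-r},\qquad r=\frac{4+6\delta}{4+7\delta}<1 .$$

For fixed $\delta$, both bounds are $o(1/R)$ as $\ell\to\infty$. We fix $\ell_1$ so that their sum is at most $1/(R+1)$ for all $\ell\ge\ell_1$. Then (14) gives (13).

It follows that all principal minors of $I-|B|/R$ are positive, and so $\omega\mu=\rho(|B|)<R$. Finally,

$$R=(1+2\delta)\,2\ell\le(1+2\delta)\big(\ln\nu+\ln(1+2\ln\nu)\big)+O_\delta(1)\le(1+3\delta)\ln\nu+O_\delta(1).$$

This proves (12). $\square$

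We now show that the logarithm is needed. Below, $\|\cdot\|$ is the spectral norm.

**Example 1.** Let $n\ge4$. Take the symmetric Sylvester–Hadamard matrix whose order is the least power of $2$ not below $n$. Let $C$ be its leading $n\times n$ submatrix with the diagonal replaced by zeros. Then $\|C\|\le\sqrt{2n}+1$. For $\mu>0$ put

$$A_{n,\mu}=I-J,\qquad J=\frac{\mu}{n-1}\,C .$$

Every row of $|J|$ has sum $\mu$, so $\mu(A_{n,\mu})=\mu$. On the other hand,

$$\|J\|\le3\mu/\sqrt n .\tag{15}$$

**Theorem 2.** *Let $n\ge4$, $\mu>0$ and $0<\omega\le1$.*

(1) *The matrix $A_{n,\mu}$ is TOR-stable at $\omega$ if*

$$\exp\Big(\frac{\omega\mu}{2-\omega}\Big)<\frac{\sqrt n}{3\mu(2+\log_2n)} .$$

(2) *It is MTOR-stable at $\omega$ if*

$$\exp(2\omega\mu)<\frac{\sqrt n}{3\mu}.$$

*In either case $A_{n,\mu}$ is symmetric positive definite.*

**Proof.** Either hypothesis gives $\|J\|<1$, which proves the last statement.

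Fix any ordering, write $J$ again for the permuted matrix, and let $J_L$ be its strictly lower triangular part. Repeated bisection of the index range expresses $J_L$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $J$ on disjoint rows and disjoint columns. This gives the familiar triangular truncation bound (cf. [13])

$$\|J_L\|\le(1+\log_2n)\|J\| .\tag{16}$$

For $t\ge0$, the row sums and the column sums of $(I-t|J_L|)^{-1}$ are the numbers $(1+t\mu/(n-1))^{i}$, $0\le i\le n-1$. Hence

$$\|(I-t|J_L|)^{-1}\|\le e^{t\mu}.\tag{17}$$

Let $|\lambda|\ge1$ and $z=(\lambda-1)/\omega$. By (4), we must show that $zI+P(I-J)$ is nonsingular. With $\sigma=z/(1+z)$ we have

$$|1+z|\ge1,\qquad|\sigma|\le\frac2{2-\omega}.\tag{18}$$

The first inequality follows from $|\lambda-1+\omega|\ge\omega$. For the second, write $\sigma=(1-u)/(1-(1-\omega)u)$ with $u=1/\lambda$. This function maps $|u|\le1$ onto the disc with diameter $[0,2/(2-\omega)]$.

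(1) Here $P=(I-X)^{-1}$, where each entry of $X$ lies between $0$ and the corresponding entry of $\omega J_L$. Thus $X=\frac\omega2J_L+Y$ with $|Y|\le\frac\omega2|J_L|$, and

$$\frac{I-X}{1+z}\,\big(zI+P(I-J)\big)=(I-\sigma Y)-\Big(\frac{\sigma\omega}2J_L+\frac J{1+z}\Big).\tag{19}$$

By (18), $|\sigma Y|\le\frac{\omega}{2-\omega}|J_L|$. The finite Neumann series and (17) give

$$\|(I-\sigma Y)^{-1}\|\le e^{\omega\mu/(2-\omega)}.$$

By (15), (16) and (18), the last bracket in (19) has norm at most $3\mu(2+\log_2n)/\sqrt n$. The product of these two bounds is less than $1$, so the matrix (19) is nonsingular.

(2) Put $Q=(I-\omega|J_L|)^{-1}-I$. Since $|X_k|\le\omega|J_L|$ for every $k$, we have $|P-I|\le Q$. The triangular matrix $zI+P=(1+z)I+(P-I)$ is nonsingular, and (18) gives

$$|(zI+P)^{-1}P|\le(I-Q)^{-1}(I+Q)=(I-2\omega|J_L|)^{-1}.$$

Consequently $\|(zI+P)^{-1}PJ\|\le e^{2\omega\mu}\cdot3\mu/\sqrt n<1$. Therefore $zI+P-PJ$ is nonsingular. $\square$

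Together, the two theorems determine how far (2) can be improved.

**Corollary 1.** *Let $A$ range over the real $n\times n$ matrices with nonzero diagonal entries, and let $n\to\infty$.*

(1) *For the TOR method,*

$$\sup_A\,(1+\mu(A))\,\omega_{\rm TOR}(A)=(1+o(1))\ln n .$$

(2) *For the parallel multisplitting TOR method,*

$$\big(\tfrac14-o(1)\big)\ln n\le\sup_A\,(1+\mu(A))\,\omega_{\rm MTOR}(A)\le(1+o(1))\ln n .$$

(3) *The supremum of $\mu(A)$ over the matrices which are MTOR-stable at every $0<\omega\le1$ lies between $(\frac14-o(1))\ln n$ and $(1+o(1))\ln n$. For TOR-stability the same holds with $\frac12$ in place of $\frac14$.*

*All three statements remain true if $A$ is restricted to symmetric positive definite matrices.*

**Proof.** The upper bounds follow from Theorem 1 and (5).

For the lower bounds, note that each hypothesis of Theorem 2 persists when $\omega$ decreases. Fix $0<\varepsilon<1$ and let $n$ be large. For (1), use Theorem 2(1) with $\mu=\ln^2n$ and $\omega=(1-\varepsilon)/\ln n$. For (2), use Theorem 2(2) with $\mu=\ln^2n$ and $\omega=(1-\varepsilon)/(4\ln n)$. For (3), take $\omega=1$, with $\mu=\frac14(1-\varepsilon)\ln n$ in Theorem 2(2) and $\mu=\frac12(1-\varepsilon)\ln n$ in Theorem 2(1). In each case the left side of the hypothesis is $n^{(1-\varepsilon)/2+o(1)}$ and the right side is $n^{1/2-o(1)}$. $\square$

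The last two examples show that Theorem 1 needs both the division of the lower triangle and the freedom to reorder.

**Example 2.** Let $A=A_{n,\mu}$ with $\mu=n^{1/3}$. By (15), its condition number tends to $1$. Consider the AOR method, in any ordering, with $0\le\alpha=\beta\le\omega$ and $0<\omega\le1$. Then $X=\alpha J_L$, and the left side of (19) equals

$$I-\sigma\alpha J_L-\frac J{1+z}.$$

Its distance from $I$ is at most $2\|J_L\|+\|J\|$, which tends to $0$. So for large $n$ all these AOR iterations converge, and no logarithmic bound holds for AOR. By Theorem 1, however, for each $\varepsilon>0$ and all large $n$, some compatible TOR splitting in some ordering fails to converge at each $\omega\ge(1+\varepsilon)n^{-1/3}\ln n$.

**Example 3.** Let $t>0$ and $A=I-J$, where

$$J=\begin{bmatrix}0&t&t&0\\0&0&0&1\\0&0&0&-1\\1&0&0&0\end{bmatrix}.$$

Then $\mu=(2t)^{1/3}$, which can be arbitrarily large. In the given ordering, every compatible multisplitting has $P=I+se_4e_1^T$ for some real $s$, where $e_i$ are the coordinate vectors. The two cycles of length $3$ cancel, and

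$$\det(zP^{-1}+I-J)=(1+z)^4 .$$

All eigenvalues of $T_{\rm MTOR}$ thus equal $1-\omega$, and the method converges for $0<\omega<2$. Convergence in one fixed ordering therefore gives no bound on $\mu$.

## 4. Remarks

(1) The constant in Corollary 1(1) is exact. We have not determined the constants in parts (2) and (3). For sparse matrices, Theorem 1 and Corollary 1(1) with $n=\Delta+1$ show that the supremum of $\omega\mu$ under TOR-stability lies between $(1-o(1))\ln\Delta$ and $(2+o(1))\ln\Delta$ as $\Delta\to\infty$. We have made no attempt to optimize $C_\varepsilon$.

(2) The proof of Theorem 1 uses only the stationary iterations (6). The bound therefore also applies to any nonstationary or chaotic family of TOR methods, as proposed in [5], which contains these iterations as special cases.
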